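\documentclass[preprint,12pt]{elsarticle}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\KK}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\sX}{\mathsf X}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sI}{\mathsf I}
\newcommand{\sJ}{\mathsf J}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
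\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\begin{frontmatter}

\title{On Sharp Error Bounds for Rank-Constrained Block Hankel Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Low-rank block Hankel matrices encode linear systems with several inputs and outputs. General results on rank-constrained affine sets bound the distance to such matrices by a power of the squared constraint violation, but the guaranteed exponent is exponentially small in the number of matrix entries. This paper finds the exact exponent for real block Hankel matrices of every size, block size and rank bound. The exponent $1/4$ is always valid on compact sets, with no assumption on singular value gaps. At each feasible point the best exponent is either $1/2$, which is a Lipschitz bound, or $1/4$, and finitely many rank computations decide which. For $m\times n$ arrays of $p\times q$ blocks and rank bound $r$, a global Lipschitz bound fails exactly when $2\le\min\{m,n\}\le r\le\min\{pm,qn\}-2$. No dimension-free exponent exists once Hankel blocks of unequal lengths are allowed. The multiplicative constants are not estimated.
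\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\cH\subset\RR^{pm\times qn}$ be the space of block Hankel matrices $H=(h_{i+j})$, where $0\le i<m$, $0\le j<n$ and $h_k\in\RR^{p\times q}$. For $0\le r<\min\{pm,qn\}$, the set
\begin{equation}\label{eq:S}
\cS=\{X\in\cH\mid \rank X\le r\}
\end{equation}
is the basic constraint set of realization theory, multichannel system identification and multivariate time series analysis \cite{FPST,GU}. It is a rank-constrained affine set: $\cH=\ker\cA$ for a linear map $\cA$, which we fix.

A numerical method usually returns a matrix that satisfies the two constraints only approximately. The violation is measured by the computable residual
\[
f(X):=\sum_{i>r}\sigma_i^2(X)+\frac12\|\cA(X)\|^2 .
\]
To conclude that such a matrix is close to an exact model, one needs an error bound
\begin{equation}\label{eq:EB}
c\cdot\dist(X,\cS)\le f(X)^\tau\qquad\text{for all $X$ near }\bar X\in\cS,
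\end{equation}
with some $c>0$. Since $f$ is a sum of squares, $\tau=1/2$ is the Lipschitz case.

Chen, Sun and Zhang \cite{CSZ}, building on Dinh and Pham \cite{DP}, proved such a bound for every rank-constrained affine set. For matrices of size $m_1\times n_1$ with $m_1\ge n_1$, their exponent is $1/(4\cdot9^{\,n_1(m_1+n_1-r)-1})$. Other general estimates are also exponentially small in the number of entries \cite{BM,YLP}. The global bound in \cite{CSZ} requires a condition that makes the feasible set compact, so it does not cover the cone \eqref{eq:S} when $r\ge1$. Lipschitz bounds are available under a calmness hypothesis \cite{BP}. The authors of \cite{CSZ} name as their main open direction the search for verifiable conditions that give a tighter bound.

A second line of work uses the Hankel structure. For bounded infinite Hankel operators, the theorem of Adamyan, Arov and Krein and its block version identify the structured distance with $\sigma_{r+1}$ \cite{AAK,Glover}. This identity does not carry over to finite matrices. For scalar entries there are results on corank one \cite{Rump}, on rank one \cite{KPP} and on positive semidefinite matrices \cite{KMS}. For block entries, the perturbation theory of the Ho--Kalman algorithm \cite{OO} gives estimates whose constants depend on $1/\sigma_r$ of the underlying system. Such estimates say nothing near feasible matrices of rank less than $r$, where the singular values can lie on many different scales.

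In this paper we determine the best exponent in \eqref{eq:EB} at every point of every set \eqref{eq:S}. Our main result, Theorem~\ref{thm:local} with its global form Theorem~\ref{thm:global}, is that
\[
c\cdot\dist(X,\cS)\le\|X\|^{1/2}f(X)^{1/4}\qquad\text{for all }X\in\RR^{pm\times qn}.
\]
The constant $c>0$ depends on $m,n,p,q,r$ and $\cA$, but the exponent depends on none of them. Theorem~\ref{thm:exact} shows that the best exponent at $\bar X$ is $1/4$ or $1/2$, according to an explicit test on the ranks of the reshaped Hankel matrices of $\bar X$. The value $1/4$ occurs somewhere on $\cS$ if and only if
\begin{equation}\label{eq:range}
2\le\min\{m,n\}\le r\le\min\{pm,qn\}-2 .
\end{equation}
Outside this range a global Lipschitz bound holds. The same test characterizes the points at which a gradient inequality of exponent $1/2$ holds, and alternating projections converge linearly near those points (Corollary~\ref{cor:AP}). Reversing the block columns gives the same statements for block Toeplitz matrices.

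The case $m=n=p=q=r=2$ shows where $1/4$ comes from. After a permutation, $\cH$ consists of the $2\times2$ arrays of symmetric $2\times2$ matrices. Take symmetric $B,C$ with $BC\ne CB$, and let
\[
X_t=\begin{pmatrix}I_2&tB\\ tC&0\end{pmatrix}.
\]
Then $f(X_t)=O(t^4)$. A feasible matrix near $X_0$ must have $X_{21}X_{11}^{-1}X_{12}$ symmetric, so $\dist(X_t,\cS)$ is of order $t$. Our theorem says that this loss of a square root never compounds, however large the matrix is. This is special to block Hankel structure: if Hankel blocks of different lengths stand side by side, the best exponent can be $1/(2r)$ or smaller (Proposition~\ref{prop:mosaic}).

The proof regards the kernel of a block Hankel matrix as the space of sections of a vector bundle on the projective line. This viewpoint is classical \cite{MH,ES}, as are the associated indices \cite{HJ,Adukov} and the passage to Loewner matrices \cite{Fiedler}. We also use maximal-volume pivots \cite{GT} and standard interpolation identities for Cauchy-like matrices \cite{BGR,GKO}. The new step is Proposition~\ref{prop:half}. Along an arc, it turns kernel vectors that are accurate to order $2w$ into a subsheaf that is accurate to order $w$. Unlike the kernel vectors, this subsheaf can always be corrected to an exact one.

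\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, $P_{\cH}$ for the orthogonal projection onto $\cH$, and $a_+=\max\{a,0\}$. We set
\[
N=p+q,\qquad d=qn-r,\qquad d'=pm-r .
\]

For $H\in\cH$ and $-n\le a\le m$, let $H^{(a)}$ be the block Hankel matrix formed from the same blocks with $m-a$ block rows and $n+a$ block columns. (It has no columns if $a=-n$ and no rows if $a=m$.) There are unique integers $n\ge e_1\ge\dots\ge e_N\ge-m$, the \emph{indices} of $H$, such that
\begin{equation}\label{eq:indices}
\dim\ker H^{(a)}=\sum_{l=1}^N(e_l+a)_+\qquad(-n\le a\le m).
\end{equation}
Their sum is $d-d'$. Existence is reproved in Lemma~\ref{lem:bundle}, and the first differences of \eqref{eq:indices} give the number of indices above each level.

If $H\in\cS$, the positive indices sum to at least $d$ and the negative ones to at most $-d'$. Define
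\begin{align*}
\kappa&=\min\{k\mid e_1+\dots+e_k\ge d\},\\
\kappa'&=\min\{k\mid e_{N-k+1}+\dots+e_N\le-d'\}.
\end{align*}
The first $\kappa$ indices are positive and the last $\kappa'$ are negative. Hence
\begin{equation}\label{eq:test}
\kappa\le d,\qquad \kappa'\le d',\qquad \kappa+\kappa'\le N .
\end{equation}
We call $H\in\cS$ \emph{degenerate} if all three inequalities are strict. By \eqref{eq:indices} and the rank--nullity theorem, transposition negates the indices. It therefore exchanges $(\kappa,d)$ with $(\kappa',d')$.

We test inequalities along arcs. Let $R=\RR[[t]]$, let $K$ be its fraction field, and let $\KK\supset K$ be the real closed field of formal Puiseux series, ordered by $t>0$. For a semi-algebraic set $\cY$, the set defined over $\KK$ by the same formula is denoted by $\cY_{\KK}$.

\begin{lemma}\label{lem:arc}
A point $y_0$ lies in the closure of a semi-algebraic set $\cY\subset\RR^k$ if and only if $\cY_{\KK}$ contains some $y\in R^k$ with $y(0)=y_0$.
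\end{lemma}

Necessity is the Nash curve selection lemma. Sufficiency is the Tarski--Seidenberg transfer principle, applied to the statement that a ball around $y_0$ misses $\cY$. See \cite[Chapters 5 and 8]{BCR}.

We use $z$ as the coordinate on the projective line $\PP^1$, and write $\chi=\dim H^0-\dim H^1$. For a sheaf $\cF$ on $\PP^1_R$, we write $\cF/t^w$ for its reduction modulo $t^w$, $\cF_0=\cF/t$, and $\cF_K$ for its restriction to $\PP^1_K$. The local ring of $\PP^1_R$ at the generic point of the line $\{t=0\}$ is
\[
D=R[z]_{(t)} .
\]
It is a discrete valuation ring with uniformizer $t$, fraction field $K(z)$ and residue field $\RR(z)$. The \emph{generic stalk} of a sheaf on $\PP^1_{R/t^w}$ is its stalk at this point. We need the following standard facts.

\begin{lemma}\label{lem:facts}
\begin{itemize}
\item[\rm(i)] Over any field, a vector bundle on $\PP^1$ has the form $\bigoplus_l\cO(e_l-1)$ with $e_1\ge e_2\ge\cdots$ {\rm\cite{HM}}. Each summand has $\dim H^0=(e_l)_+$ and $\chi=e_l$. A coherent subsheaf of rank $k$ is a vector bundle with $\chi\le e_1+\dots+e_k$. A bundle whose global sections span its generic stalk has $H^1=0$.
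\item[\rm(ii)] A coherent sheaf $\cF$ on $\PP^1_R$ without $t$-torsion satisfies $\chi(\cF_0)=\chi(\cF_K)$ {\rm\cite[Theorem III.9.9]{Hartshorne}}.
\item[\rm(iii)] Compatible systems of vector bundles, or of homomorphisms between them, on $\PP^1_{R/t^j}$, $j\ge1$, are reductions of such objects on $\PP^1_R$ {\rm\cite[Th\'eor\`eme 5.1.4]{EGA}}.
\end{itemize}
\end{lemma}

By (iii), every vector bundle on $\PP^1_{R/t^w}$ extends to $\PP^1_R$. Indeed, it is free on the two standard affine charts, and any lift of its transition matrix is invertible modulo every $t^j$.

\section{Deriving the Error Bound}

We begin with a change of coordinates. Fix disjoint sets $\sX,\sY\subset\RR$ of \emph{nodes}, with $|\sX|=n$ and $|\sY|=m$. Let $\omega_{\sX},\omega_{\sY}$ be the monic polynomials with these roots, and put $\omega=\omega_{\sX}\omega_{\sY}$. A family $F=(F_\xi)$ of $p\times q$ matrices, one for each node $\xi$, defines a linear map $h$ on the polynomials of degree less than $m+n$ by $h(\omega/(z-\xi))=F_\xi$. Put $H(F)=(h(z^{i+j}))$. The map $F\mapsto H(F)$ is linear and onto $\cH$.

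The matrix $H(F)$ represents the pairing $(g_1,g_2)\mapsto h(g_1g_2)$ in the monomial bases. In the bases $\omega_{\sY}/(z-y)$ and $\omega_{\sX}/(z-x)$, the same pairing has the matrix
\[
L(F)=\left(\frac{F_y-F_x}{y-x}\right)_{y\in\sY,\,x\in\sX}.
\]
Let $\cZ=\{F\mid\rank L(F)\le r\}$. For $\bar X=H(\bar F)\in\cS$ and $\theta\ge1$, the bound \eqref{eq:EB} with $\tau=1/(2\theta)$ is equivalent, up to the value of $c$, to
\begin{equation}\label{eq:EBF}
c\cdot\dist(F,\cZ)^\theta\le\sigma_{r+1}(L(F))\qquad\text{for all $F$ near }\bar F .
\end{equation}
Indeed, $\dist(F,\cZ)$ and $\sigma_{r+1}(L(F))$ agree up to constant factors with $\dist(H(F),\cS)$ and $f(H(F))^{1/2}$. Moreover, for a general $X$, both $\|X-P_{\cH}X\|$ and $f(P_{\cH}X)^{1/2}$ are $O(f(X)^{1/2})$.

Each scalar column $j$ of $L=L(F)$ corresponds to a node $x_j\in\sX$ and a column $u_j$ of $\binom{F_{x_j}}{I_q}$. Each scalar row $i$ corresponds to a node $y_i\in\sY$ and a row $v_i$ of $(-I_p,\ F_{y_i})$. In this notation,
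\begin{equation}\label{eq:cauchy}
L_{ij}=\frac{v_iu_j}{y_i-x_j}.
\end{equation}

Let $\cE\cong\cO(n-1)^N$ be the sheaf of $N$-vectors of functions that have at most simple poles on $\sX$, are regular elsewhere, and vanish at infinity. For a section $s$, let $s[\xi]$ be its residue at $\xi$ if $\xi\in\sX$, and its value at $\xi$ if $\xi\in\sY$. Define the subsheaf
\[
\cV(F)=\{s\in\cE\mid(-I_p,\ F_\xi)\,s[\xi]=0\ \text{ at every node }\xi\}.
\]
This makes sense for $F$ with entries in any commutative $\RR$-algebra. After a change of basis, the condition at $\xi$ says that $p$ coordinates of $s[\xi]$ vanish. So $\cV(F)$ is a vector bundle of rank $N$, and its formation as a subsheaf of $\cE$ commutes with reduction modulo $t^w$.

\begin{lemma}\label{lem:bundle}
Let $F$ have entries in a field containing $\RR$, and put $\cV=\cV(F)$.
\begin{itemize}
\item[\rm(i)] The map $c\mapsto\sum_jc_ju_j/(z-x_j)$ identifies $\ker L$ with $H^0(\cV)$.
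\item[\rm(ii)] $\cV\cong\bigoplus_l\cO(e_l-1)$, where the $e_l$ are the indices of $H(F)$.
\item[\rm(iii)] The map $b\mapsto\sum_ib_iv_i/(z-y_i)$ identifies the left kernel of $L$ with $H^0(\cV^*(-2))$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The global sections of $\cE$ that satisfy the conditions on $\sX$ are exactly these sums, and the coefficients are unique. By \eqref{eq:cauchy}, the conditions on $\sY$ read $Lc=0$.

(ii) Define the $e_l$ by the splitting of $\cV$. Their sum is $\chi(\cV)=Nn-p(m+n)=d-d'$. Multiplication by $\omega_{\sX}$ identifies $\cV$ with the subsheaf of $\cO(n-1)^N$ given by $(-I_p,\ F_\xi)s(\xi)=0$ at all nodes. Hence $\cV\otimes\cO(a)$ is the bundle obtained by dividing the same nodes into $n+a$ column nodes and $m-a$ row nodes. Now (i) gives \eqref{eq:indices}. The cases $a=-n$ and $a=m$ give $e_1\le n$ and $e_N\ge-m$.

(iii) Suppose $bL=0$, and let $\beta$ be the corresponding sum. Let $s$ be a local section of $\cV$. Then $\beta s$ has no pole on $\sY$, since $v_is(y_i)=0$. It has no pole on $\sX$, since $\beta(x_j)u_j=-(bL)_j=0$. It vanishes twice at infinity. Thus $\beta\in H^0(\cV^*(-2))$. The map is injective, and both spaces have dimension $\sum_l(-e_l)_+$.
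\end{proof}

The next lemma shows that an approximate subsheaf of $\cV(F)$ becomes exact after a perturbation of $F$, with no loss of accuracy.

\begin{lemma}\label{lem:lift}
Let $F$ have entries in $R$, let $w\ge1$, and let $\cW$ be a vector bundle on $\PP^1_R$. Let $\phi:\cW/t^w\to\cV(F)/t^w$ be a homomorphism whose reduction $\phi_0$ modulo $t$ is injective as a map of sheaves. Then there is $F'\equiv F\pmod{t^w}$ such that $\phi$ lifts to an injective homomorphism $\cW\to\cV(F')$.
\end{lemma}

\begin{proof}
Put $\bar F=F(0)$. Let $\cG\subset\cW_0^*\otimes\cE_0$ be the sheaf of local homomorphisms $\psi$ such that, at each node $\xi$,
\begin{equation}\label{eq:G}
(-I_p,\ \bar F_\xi)\,\psi[\xi]=E_\xi\,(0,\ I_q)\,\phi_0[\xi]\quad\text{for some }E_\xi\in\RR^{p\times q}.
\end{equation}
It contains $\cW_0^*\otimes\cV(\bar F)$. Since $\phi_0[\xi]=\binom{\bar F_\xi}{I_q}(0,\ I_q)\phi_0[\xi]$, it also has the global sections $M\phi_0$ for all $M\in\RR^{N\times N}$. These span its generic stalk, because $\phi_0$ has a left inverse over $\RR(z)$. Therefore $H^1(\cG)=0$.

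Suppose that $\phi$ is defined modulo $t^j$, where $j\ge w$. On the two standard affine charts, lift it to maps $\phi_\pm:\cW/t^{j+1}\to\cV(F)/t^{j+1}$. Here $+$ denotes the chart $z\ne\infty$, which contains all nodes. On the overlap, $\phi_+-\phi_-=t^j\gamma$, where $\gamma$ is a section of $\cW_0^*\otimes\cV(\bar F)\subset\cG$. Write $\gamma=\psi_+-\psi_-$ with sections $\psi_\pm$ of $\cG$ on the two charts. The maps $\phi_\pm-t^j\psi_\pm$ glue to a map $\phi':\cW/t^{j+1}\to\cE/t^{j+1}$.

Let $E_\xi$ be given by \eqref{eq:G} for $\psi_+$. Then
\[
(-I_p,\ F_\xi+t^jE_\xi)\,\phi'[\xi]\equiv0\pmod{t^{j+1}} .
\]
So $\phi'$ takes values in $\cV(F+t^jE)/t^{j+1}$. We iterate this step. The families converge $t$-adically to some $F'$, and Lemma~\ref{lem:facts}(iii) gives the homomorphism. It is injective because one of its maximal minors is nonzero modulo $t$.
\end{proof}

\begin{lemma}\label{lem:cert}
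Let $F$ have entries in $R$, let $w\ge1$, and let $\cT\subset\cV(F)/t^w$ be a coherent subsheaf whose generic stalk is a direct summand of $(D/t^w)^N$. Let $\bar\cT$ be its image in $\cV(F)_0$. If $\chi(\bar\cT)\ge d$, there is $F'\equiv F\pmod{t^w}$ with $\rank L(F')\le r$.
\end{lemma}

\begin{proof}
The sheaf $\bar\cT$ is a vector bundle of the same rank as the summand. Lift a basis of $\bar\cT$ on the chart $z\ne\infty$ to sections of $\cT$. Do the same for a basis near infinity. By Nakayama's lemma, both families are bases of the generic stalk of $\cT$. The change-of-basis matrix and its inverse are regular on a punctured Zariski neighborhood of infinity. Gluing with this matrix gives a vector bundle on $\PP^1_{R/t^w}$, together with a map to $\cV(F)/t^w$ that reduces to the inclusion of $\bar\cT$.

Extend this bundle to a bundle $\cW$ on $\PP^1_R$ and apply Lemma~\ref{lem:lift}. Then
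\[
\dim_K\ker L(F')\ge\dim H^0(\cW_K)\ge\chi(\cW_K)=\chi(\bar\cT)\ge d. \qedhere
\]
\end{proof}

It remains to construct $\cT$. Until the end of Proposition~\ref{prop:full}, let $F$ have entries in $R$, with $F(0)\in\cZ$ and $\rank_KL>r$, and write $\cV=\cV(F)$. Let $\delta_k$ be the least order in $t$ of a $k\times k$ minor of $L$, with $\delta_0=0$, and put
\[
\mu=\delta_{r+1}-\delta_r .
\]
Then $t^\mu$ is the $(r+1)$st invariant factor of $L$, so $\mu\ge1$. The product $\sigma_1\cdots\sigma_k$ is comparable to the largest $k\times k$ minor. Hence $\mu$ is also the order of $\sigma_{r+1}(L)\in\KK$.

Choose an $r\times r$ submatrix $L_0=L_{\sI\sJ}$ whose determinant has order $\delta_r$. For $i\notin\sI$ and $j\notin\sJ$, put
\[
b_i=L_{i\sJ}L_0^{-1},\qquad c_j=L_0^{-1}L_{\sI j},\qquad S_{ij}=L_{ij}-b_iL_0c_j .
\]
By Cramer's rule, $b_i$ and $c_j$ have entries in $R$, and $S_{ij}\in t^\mu R$. Let $U$ have the columns $u_j$, $j\in\sJ$, and let $V$ have the rows $v_i$, $i\in\sI$. Put $\Delta_x=\diag(x_j)_{j\in\sJ}$ and $\Delta_y=\diag(y_i)_{i\in\sI}$. For $i\notin\sI$ and $j\notin\sJ$, define
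\begin{align*}
\alpha_j&=\frac{u_j}{z-x_j}-U(z-\Delta_x)^{-1}c_j, & \tilde u_j&=u_j-Uc_j,\\
\beta_i&=\frac{v_i}{z-y_i}-b_i(z-\Delta_y)^{-1}V, & \tilde v_i&=v_i-b_iV .
\end{align*}
These come from right and left kernel vectors of $L$ modulo $t^\mu$. Thus the $d$ vectors $\alpha_j$ are global sections of $\cV/t^\mu$, and their reductions modulo $t$ are linearly independent over $\RR$. Likewise, the $d'$ rows $\beta_i$ reduce to independent sections of $\cV_0^*(-2)$.

\begin{lemma}\label{lem:theta}
The matrix $\Theta=I_N-U(z-\Delta_x)^{-1}L_0^{-1}V$ is invertible over $K(z)$, and $v_i\Theta(y_i)=0$ for $i\in\sI$. For $i\notin\sI$ and $j\notin\sJ$,
\[
\Theta\tilde u_j=(z-x_j)\alpha_j,\qquad
\tilde v_i\Theta^{-1}=(z-y_i)\beta_i,\qquad
\tilde v_i\tilde u_j=(y_i-x_j)S_{ij}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:cauchy}, $VU=\Delta_yL_0-L_0\Delta_x$. Hence
\[
L_0^{-1}VUL_0^{-1}=(z-\Delta_x)L_0^{-1}-L_0^{-1}(z-\Delta_y),
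\]
and multiplying out shows that $\Theta^{-1}=I_N+UL_0^{-1}(z-\Delta_y)^{-1}V$. For $i\in\sI$ we have $v_i\Theta(y_i)=v_i-L_{i\sJ}L_0^{-1}V=0$. For $i\notin\sI$ and $j\notin\sJ$, \eqref{eq:cauchy} gives $Vu_j=(\Delta_y-x_j)L_0c_j$ and $v_iU=b_iL_0(y_i-\Delta_x)$. Therefore
\[
V\tilde u_j=L_0(\Delta_x-x_j)c_j,\qquad \tilde v_iU=b_i(y_i-\Delta_y)L_0 .
\]
Substituting these into $\Theta\tilde u_j$ and $\tilde v_i\Theta^{-1}$ gives the first two identities. Finally,
\[
\tilde v_i\tilde u_j=(y_i-x_j)L_{ij}-b_i(\Delta_y-x_j)L_0c_j-b_i(y_i-\Delta_y)L_0c_j=(y_i-x_j)S_{ij}. \qedhere
\]
\end{proof}

The matrix $\Theta$ can have a pole of high order at $t=0$, because $\sigma_r(L)$ can be very small. The following argument needs no bound on this pole.

\begin{proposition}\label{prop:half}
If $1\le w\le\mu/2$, there is $F'\equiv F\pmod{t^w}$ with $\rank L(F')\le r$.
\end{proposition}

\begin{proof}
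\emph{Step 1: a subspace between the $\alpha_j$ and the $\beta_i$.} Consider the lattices
\[
\Lambda=t^wR^N+t^{-w}\sum_{j\notin\sJ}R\,\tilde u_j\subset K^N,
\qquad \Gamma=\Theta\cdot D\Lambda\subset K(z)^N .
\]
We have $\tilde u_j\in t^w\Lambda$. Since $\tilde v_i\tilde u_j\in t^{2w}R$, we also have $\tilde v_i\Lambda\subset t^wR$. Each $z-\xi$ is a unit of $D$, so Lemma~\ref{lem:theta} gives
\begin{equation}\label{eq:Gamma}
\alpha_j\in t^w\Gamma,\qquad \beta_i\Gamma\subset t^wD .
\end{equation}

By the elementary divisor theorem, there are a basis $g_1,\dots,g_N$ of $D^N$ and integers $a_1\le\dots\le a_N$ with $\Gamma=\bigoplus_lt^{a_l}Dg_l$. Let $k$ be the number of $l$ with $a_l\le0$, and put $\Gamma'=\bigoplus_{l>k}t^{a_l}Dg_l\subset D^N$. The module $\Gamma/\Gamma'$ is free of rank $k$ and is generated by $\Theta\Lambda$. By Nakayama's lemma, it has a basis $\Theta\lambda_1,\dots,\Theta\lambda_k$ with $\lambda_l\in\Lambda$. In particular, the $\lambda_l$ do not depend on $z$.

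Let $W$ be the $K(z)$-span of the $\Theta\lambda_l$. Then $W_D=W\cap D^N$ is a direct summand of $D^N$ of rank $k$. We claim that
\[
\Gamma\subset W+D^N,\qquad W_D\subset\Gamma .
\]
The first inclusion holds because $\Gamma'\subset D^N$. For the second, let $s=\sum_l\gamma_l\Theta\lambda_l\in D^N$. Modulo the $K(z)$-span of $\Gamma'$, the vector $s$ lies in $\bigoplus_{l\le k}Dg_l\subset\Gamma$. So all $\gamma_l$ lie in $D$, and $s\in\Gamma$. Combining the claim with \eqref{eq:Gamma} and $\alpha_j\in D^N$, we obtain
\begin{equation}\label{eq:between}
\alpha_j\in W_D+t^wD^N,\qquad \beta_iW_D\subset t^wD .
\end{equation}

\emph{Step 2: a sheaf with $\chi\ge0$.} Let $\cV'\subset\cE$ be the bundle on $\PP^1_R$ defined by the pivot rows and columns:
\[
s[x]\in\sum_{j\in\sJ,\ x_j=x}Ru_j\quad(x\in\sX),\qquad v_is(y_i)=0\quad(i\in\sI).
\]
The $u_j$ at any one node are part of a basis of $R^N$, and so are the $v_i$. Hence $\cE/\cV'$ has no $t$-torsion. Let $\cU\subset\cV'$ consist of the sections that lie in $W$. Neither $\cU$ nor $\cV'/\cU$ has $t$-torsion. Thus $\cU_0\subset\cV'_0\subset\cE_0$, and $\cU_0$ has rank $k$.

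Over $K$, each $\Theta\lambda_l$ satisfies the node conditions of $\cV'$, by the definition of $\Theta$ and Lemma~\ref{lem:theta}. It is regular off $\sX$, including at infinity. Multiplying these $k$ vectors by local functions that vanish at infinity gives an injection $\cO(-1)^k\to\cU_K$ with torsion cokernel. By Lemma~\ref{lem:facts}(ii),
\begin{equation}\label{eq:chi0}
\chi(\cU_0)=\chi(\cU_K)\ge0 .
\end{equation}

\emph{Step 3: $\cU$ lies in $\cV$ modulo $t^w$.} Only the conditions of the rows $i\notin\sI$ need to be checked. Let $s$ be a germ of $\cU$ at the point $(z,t)=(y_i,0)$. The vector $(z-\Delta_y)^{-1}Vs$ is regular there, since $s$ satisfies the conditions of the rows in $\sI$. Hence
\[
(z-y_i)\beta_is=v_is-(z-y_i)\,b_i(z-\Delta_y)^{-1}Vs
\]
is regular, and its value at $z=y_i$ is $v_is(y_i)$. Since $s\in W_D$, this function lies in $t^wD$ by \eqref{eq:between}. As $t$ is prime in the local ring at $(y_i,0)$, the function is divisible by $t^w$ in that ring too. Therefore $v_is(y_i)\in t^wR$.

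\emph{Step 4: counting.} Let $\cT\subset\cV/t^w$ be generated by the image of $\cU$ and by the $\alpha_j$. By \eqref{eq:between}, its generic stalk is the direct summand $W_D/t^w$. So $\bar\cT$ contains $\cU_0$, and $\bar\cT/\cU_0$ is a torsion sheaf. Modulo $t$, a nontrivial real combination of the $\alpha_j$ has a residue in which some $u_j$ with $j\notin\sJ$ occurs with a nonzero coefficient. Such a combination is not a section of $\cV'_0$, and hence not of $\cU_0$. With \eqref{eq:chi0}, this gives
\[
\chi(\bar\cT)=\chi(\cU_0)+\dim H^0(\bar\cT/\cU_0)\ge d .
\]
Lemma~\ref{lem:cert} now yields $F'$.
\end{proof}

At a nondegenerate point no accuracy is lost.

\begin{proposition}\label{prop:full}
Suppose that $\kappa=d$ or $\kappa+\kappa'=N$ for the matrix $H(F(0))$. Then there is $F'\equiv F\pmod{t^\mu}$ with $\rank L(F')\le r$.
\end{proposition}

\begin{proof}
Let $\cT\subset\cV/t^\mu$ be generated by the $\alpha_j$. The bundle $\bar\cT$ is generated by $d$ independent global sections, so $\chi(\bar\cT)=\dim H^0(\bar\cT)\ge d$. By Lemma~\ref{lem:facts}(i), its rank is at least $\kappa$. Thus some $\kappa$ of the $\alpha_j$ are independent over $\RR(z)$ modulo $t$. The same argument in $\cV_0^*(-2)=\bigoplus_l\cO(-e_l-1)$ gives $\kappa'$ rows $\beta_i$ that are independent over $\RR(z)$ modulo $t$.

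If $\kappa=d$, all the $\alpha_j$ are independent in this sense, so they span a direct summand of $(D/t^\mu)^N$. If $\kappa+\kappa'=N$, the common kernel of the $\kappa'$ chosen rows in $(D/t^\mu)^N$ is a direct summand of rank $\kappa$. It contains every $\alpha_j$, because $\beta_i\alpha_j\in t^\mu D$ by Lemma~\ref{lem:theta}. By Nakayama's lemma, the $\alpha_j$ generate it. In both cases Lemma~\ref{lem:cert} applies with $w=\mu$.
\end{proof}

We can now pass from arcs to inequalities.

\begin{theorem}\label{thm:local}
At every $\bar X\in\cS$, the error bound \eqref{eq:EB} holds with $\tau=1/4$. If $\bar X$ is nondegenerate, it holds with $\tau=1/2$.
\end{theorem}

\begin{proof}
We prove \eqref{eq:EBF} with $\theta=2$ and $\theta=1$, respectively. In the second case we may assume, after transposing if necessary, that $\kappa=d$ or $\kappa+\kappa'=N$. If \eqref{eq:EBF} fails, then $(\bar F,0)$ lies in the closure of the semi-algebraic set
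\[
\cY=\{(F,c)\mid c>0,\ \ \sigma_{r+1}(L(F))<c\cdot\dist(F,\cZ)^\theta\}.
\]
Lemma~\ref{lem:arc} gives $(F,c)\in\cY_{\KK}$ with entries in $R$, $F(0)=\bar F$ and $c(0)=0$. The inequality forces $\rank_KL(F)>r$. After replacing $t$ by $t^2$, we may assume that $\mu$ is even. Proposition~\ref{prop:half} or Proposition~\ref{prop:full} gives $F'\in\cZ_{\KK}$ with $F'\equiv F\pmod{t^{\mu/\theta}}$. Then $c\cdot\dist(F,\cZ_{\KK})^\theta$ has order greater than $\mu$, while $\sigma_{r+1}(L(F))$ has order $\mu$. This contradicts $(F,c)\in\cY_{\KK}$.
\end{proof}

Since $\cS$ is a cone, the bound at the origin is a global one.

\begin{theorem}\label{thm:global}
There is $c>0$ such that
\[
c\cdot\dist(X,\cS)\le\|X\|^{1/2}f(X)^{1/4}\qquad\text{for all }X\in\RR^{pm\times qn}.
\]
The origin is degenerate if and only if \eqref{eq:range} holds. If \eqref{eq:range} fails, there is $c>0$ such that $c\cdot\dist(X,\cS)\le f(X)^{1/2}$ for all $X$.
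\end{theorem}

\begin{proof}
The zero matrix has $q$ indices equal to $n$ and $p$ indices equal to $-m$. Hence
\[
\kappa=\lceil d/n\rceil=q-\lfloor r/n\rfloor,\qquad
\kappa'=\lceil d'/m\rceil=p-\lfloor r/m\rfloor .
\]
The first two inequalities in \eqref{eq:test} are both strict exactly when $m,n,d,d'\ge2$. The third is strict exactly when $r\ge\min\{m,n\}$. Together these conditions are \eqref{eq:range}. The two bounds follow from Theorem~\ref{thm:local} at $\bar X=0$, because $\dist(\cdot,\cS)$ and $f^{1/2}$ are positively homogeneous of degree one.
\end{proof}

\section{Determining the Exact Exponent}

To show that $1/4$ is optimal at a degenerate point, we find a singular point of $\cS$ of rank exactly $r$ nearby. The next two lemmas are familiar in the deformation theory of bundles on $\PP^1$ (compare \cite{ES}). We prove them in our coordinates.

\begin{lemma}\label{lem:nearby}
Let $H(\bar F)$ have indices $e$. Let $e'$ be a nonincreasing integer vector with the same sum whose partial sums are at most those of $e$. Then there are $F$ arbitrarily close to $\bar F$ such that $H(F)$ has indices $e'$.
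\end{lemma}

\begin{proof}
By Muirhead's lemma on integer majorization, $e'$ is reached from $e$ by finitely many moves, each replacing a pair $e_a\ge e_b+2$ by $e_a-1,\ e_b+1$. It suffices to treat one move. Two coprime binary forms of degrees $1$ and $e_a-e_b-1$ give an exact sequence
\[
0\to\cO(e_b-1)\to\cO(e_a-2)\oplus\cO(e_b)\to\cO(e_a-1)\to0 .
\]
Multiply its extension class by $t$ and add the other summands of $\cV(\bar F)$. This gives a bundle $\cW$ on $\PP^1_R$ with $\cW_0\cong\cV(\bar F)$ and $\cW_K\cong\bigoplus_l\cO(e'_l-1)$. Lemma~\ref{lem:lift} with $w=1$ gives $F'$ with $F'(0)=\bar F$ and a map $\cW\to\cV(F')$. This map is an isomorphism modulo $t$, and hence an isomorphism. So $H(F')$ has indices $e'$ over $K$. By \eqref{eq:indices}, prescribing the indices is a semi-algebraic condition, and Lemma~\ref{lem:arc} applies.
\end{proof}

\begin{lemma}\label{lem:rank}
Suppose that $F$ is real and $\rank L(F)=r$. Let $\Pi_F$ send a family $E=(E_\xi)$ to the bilinear form $(b,c)\mapsto bL(E)c$ on the left and right kernels of $L(F)$. Then
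\[
\rank\Pi_F=dd'-(d-\kappa)(d'-\kappa').
\]
\end{lemma}

\begin{proof}
Split $b$ and $c$ into blocks $b_y$ and $c_x$. Let $\alpha$ and $\beta$ be the sections attached to $c$ and $b$ in Lemma~\ref{lem:bundle}. Let $Y_\xi$ be the residue at $\xi$ of $\sum_{x,y}c_xb_y/((z-x)(z-y))$. A direct computation gives the first of the identities
\[
bL(E)c=\sum_\xi\trace(E_\xi Y_\xi),\qquad
\alpha\beta=\sum_\xi\frac1{z-\xi}\binom{F_\xi}{I_q}Y_\xi\,(-I_p,\ F_\xi).
\]
The second follows by comparing residues, using $(-I_p,\ F_y)\alpha(y)=0$ and $\beta(x)\binom{F_x}{I_q}=0$. So $\rank\Pi_F$ is the dimension of the span of the families $(Y_\xi)$, and this is the dimension of the span of the products $\alpha\beta$.

We compute the latter in a splitting of $\cV(F)$. A pair of indices $e_a>0>e_b$ contributes the products of binary forms of degrees $e_a-1$ and $-e_b-1$. These span a space of dimension $e_a-e_b-1$. Since the rank is exactly $r$, there are $\kappa$ positive indices with sum $d$, and $\kappa'$ negative indices with sum $-d'$. The total is $\kappa'd+\kappa d'-\kappa\kappa'$.
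\end{proof}

\begin{theorem}\label{thm:exact}
The largest $\tau$ for which \eqref{eq:EB} holds at $\bar X\in\cS$ is $1/4$ if $\bar X$ is degenerate, and $1/2$ otherwise. The set $\cS$ has a degenerate point if and only if \eqref{eq:range} holds.
\end{theorem}

\begin{proof}
No $\tau>1/2$ is possible, since $f=O(\dist(\cdot,\cS)^2)$ and $\cS$ has empty interior. By Theorems~\ref{thm:local} and~\ref{thm:global}, it remains to show that \eqref{eq:EBF} fails for every $\theta<2$ at a degenerate point. Suppose that it holds.

Define $e'$ as follows. Its first $\kappa$ entries are those of $e$, with the last of them lowered so that their sum is $d$. Its last $\kappa'$ entries are those of $e$, with the first of them raised so that their sum is $-d'$. The other $N-\kappa-\kappa'\ge1$ entries are zero. The partial sums of $e$ form a concave sequence and are at least $d$ at the positions $\kappa$ and $N-\kappa'$. So they dominate the partial sums of $e'$. By Lemma~\ref{lem:nearby}, there is a point $F_1$ with indices $e'$ near which \eqref{eq:EBF} holds. The matrix $L(F_1)$ has rank exactly $r$, and $\kappa,\kappa'$ are unchanged.

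Since $\kappa<d$, we have $e'_1\ge2$. Replace the pair $e'_1,\ 0$ by $e'_1-1,\ 1$ and apply Lemma~\ref{lem:nearby} again. This gives points $F_2$ arbitrarily close to $F_1$ that also have rank $r$, but with $\kappa$ increased by one. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:jump}
\rank\Pi_{F_2}-\rank\Pi_{F_1}=d'-\kappa'>0 .
\end{equation}

Fix an $r\times r$ submatrix that is invertible at $F_1$, and let $g(F)$ be its Schur complement in $L(F)$. Near $F_1$, the map $g$ is analytic, $\cZ=g^{-1}(0)$, and $\sigma_{r+1}(L(F))\le\|g(F)\|$. At points of $\cZ$, the derivative of $g$ is $\Pi_F$ written in bases of the two kernels. Choose $\rank\Pi_{F_1}$ entries of $g$ with independent differentials at $F_1$. They define an analytic manifold $\cM$ that contains $\cZ$ near $F_1$. In an analytic chart $\zeta$ of $\cM$ centered at $F_1$, we have $g=O(\|\zeta\|^2)$.

The map $g$ does not vanish identically on $\cM$ near $F_1$. Otherwise $\Pi_{F_2}$ would annihilate the tangent space of $\cM$, contrary to \eqref{eq:jump}. Take a nonzero entry of $g|_{\cM}$, and a direction $\zeta_0$ at which its lowest-order homogeneous part is nonzero. Near the origin, an open cone around $\zeta_0$ contains no point of $\cZ$. Along $\zeta=\epsilon\zeta_0$, the distance to $\cZ$ is therefore at least a constant times $\epsilon$, while $\sigma_{r+1}=O(\epsilon^2)$. This contradicts $\theta<2$.
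\end{proof}

When $\rank\bar X=r$, the test is especially simple: $\bar X$ is degenerate exactly when $e_1\ge2$, $e_N\le-2$ and some index is zero. By \eqref{eq:indices}, the number of zero indices is then $2r-\rank\bar X^{(1)}-\rank\bar X^{(-1)}$.

The test also governs the gradient inequality behind Cadzow's method \cite{Cadzow}. This is the alternating projection iteration $H\mapsto P_{\cH}(H_r)$, where $H_r$ is any best approximation of $H$ of rank at most $r$.

\begin{corollary}\label{cor:AP}
A point $\bar X\in\cS$ is nondegenerate if and only if there is $\gamma>0$ such that
\begin{equation}\label{eq:PL}
\|P_{\cH}(H-H_r)\|\ge\gamma\|H-H_r\|
\end{equation}
for all $H\in\cH$ near $\bar X$ and all choices of $H_r$. In that case Cadzow's method converges R-linearly to a point of $\cS$ from every $H\in\cH$ near $\bar X$. If \eqref{eq:range} fails, it does so from every $H\in\cH$.
\end{corollary}

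\begin{proof}
Suppose that \eqref{eq:PL} holds, and let $H^+=P_{\cH}(H_r)$. Then
\[
f(H^+)\le\|H^+-H_r\|^2\le(1-\gamma^2)f(H),\qquad \|H^+-H\|\le f(H)^{1/2}.
\]
Summing a geometric series shows that iterates starting close to $\bar X$ stay in the neighborhood and converge R-linearly. It also gives $\dist(H,\cS)=O(f(H)^{1/2})$, so $\bar X$ is nondegenerate by Theorem~\ref{thm:exact}.

Conversely, let $\bar X$ be nondegenerate. Suppose that along a sequence $H\to\bar X$, the matrices $Q=H-H_r\ne0$ satisfy $\|P_{\cH}Q\|=o(\|Q\|)$. If $\min\{d,d'\}=1$, then $Q$ has rank one, and a limit of $Q/\|Q\|$ is a rank-one matrix $uv^\top$ orthogonal to $\cH$. This says that $u(z)v(z)^\top=0$ for the nonzero vector polynomials whose coefficients are the blocks of $u$ and $v$, which is impossible.

Now let $d,d'\ge2$. After passing to a subsequence, there is $\rho\le r$ such that the singular values of $H$ satisfy $\sigma_{\rho+1}=O(\sigma_{r+1})$, and either $\rho=0$ or $\sigma_{r+1}=o(\sigma_\rho)$. In particular, $\rank\bar X\le\rho$. The point $\bar X$ is nondegenerate for the rank bound $\rho$ as well. Indeed, the equality $\kappa+\kappa'=N$ persists when the bound decreases. If $\kappa=d\ge2$, then $e_1=1$, so $\kappa=d$ persists too, and the case $\kappa'=d'$ is symmetric.

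Theorem~\ref{thm:local} thus gives $E\in\cH$ with $\|E\|=O(\|Q\|)$ and $\rank(H-E)\le\rho$. Work in singular vector coordinates of $H$ compatible with $H_r$, split after position $\rho$. Let $\Sigma_1$ be the leading block of $H$. The trailing block of $H-E$ equals $E_{21}(\Sigma_1-E_{11})^{-1}E_{12}=o(\|Q\|)$, and is zero if $\rho=0$. The matrix $Q$ is supported in this block, and $\langle Q,H\rangle=\|Q\|^2$. Hence $\langle P_{\cH}Q,E\rangle=(1+o(1))\|Q\|^2$, a contradiction.

The last assertion follows from the case $\bar X=0$ by homogeneity.
\end{proof}

Finally, we show that a dimension-free exponent requires blocks of equal length. Experiments of different durations lead to \emph{mosaic} Hankel matrices \cite{GU}. The example below has one long experiment and $r$ experiments that contribute one column each.

\begin{proposition}\label{prop:mosaic}
Let $r\ge1$. Replace $\cH$ by the space of matrices $(H,\ G)$, where $H$ is block Hankel with $(r+1)\times1$ blocks, two block rows and $r+1$ columns, and $G\in\RR^{2(r+1)\times r}$ is arbitrary. For the rank bound $r$, there is a feasible point at which \eqref{eq:EB} fails for every $\tau>1/(2r)$.
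\end{proposition}

\begin{proof}
For $0\le j\le r$, let $h_j$ be $\epsilon^j$ times the $(j+1)$st coordinate vector, and let $h_{r+1}=0$. Let $G$ have the upper block $G_1=\binom{I_r}{0}$ and the lower block $G_2=\epsilon\binom{0}{I_r}$. Put $X_\epsilon=(H,\ G)$. The first $r$ columns of $H$ are multiples of columns of $G$, and the last has norm $\epsilon^r$. So $X_0$ is feasible and $f(X_\epsilon)\le\epsilon^{2r}$.

Suppose that $(H',\ G')$ is feasible and within $o(\epsilon)$ of $X_\epsilon$ along a sequence $\epsilon\downarrow0$. Then $G'$ has rank $r$, so column $j$ of $H'$ is $\epsilon^jG'\eta_j$ for some $\eta_j\in\RR^r$, $0\le j\le r$. The Hankel structure gives
\[
G_1'\eta_{j+1}=\epsilon^{-1}G_2'\eta_j\qquad(0\le j<r).
\]
The coefficients of this linear system converge to those of $\binom{\eta_{j+1}}{0}=\binom{0}{\eta_j}$. In the limit system, for each $j<r$, the last coordinate of $\eta_j$ vanishes and equals coordinate $r-j$ of $\eta_0$. So the limit system has only the zero solution, and the same holds for small $\epsilon$. Thus $H'=0$, which contradicts $\|h_0\|=1$. The distance from $X_\epsilon$ to the feasible set is therefore at least a constant times $\epsilon$.
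\end{proof}

\section{Conclusion}

For rank-constrained real block Hankel matrices, the error bound exponent takes only the values $1/2$ and $1/4$, and the inequalities \eqref{eq:test} tell them apart at every feasible point. For this class, the question raised in \cite{CSZ} is thus answered by a condition that is necessary, sufficient and checkable by rank computations. Three questions remain open here. The arc argument gives no estimate of the constants. We have not determined the exponent of the {\L}ojasiewicz gradient inequality at degenerate points, which would give convergence rates there. And for mosaic Hankel matrices, we know that the worst-case exponent tends to zero, but not how fast.

\begin{thebibliography}{99}

\bibitem{AAK} V.~M. Adamyan, D.~Z. Arov, M.~G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem, Math. USSR-Sb. 15 (1971) 31--73.

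\bibitem{Adukov} V.~M. Adukov, Generalized inversion of block Toeplitz matrices, Linear Algebra Appl. 274 (1998) 85--124.

\bibitem{BGR} J.~A. Ball, I. Gohberg, L. Rodman, Interpolation of Rational Matrix Functions, Birkh\"auser, 1990.

\bibitem{BM} S. Basu, A. Mohammad-Nezhad, Improved effective {\L}ojasiewicz inequality and applications, Forum Math. Sigma 12 (2024).

\bibitem{BP} S. Bi, S. Pan, Error bounds for rank constrained optimization problems and applications, Oper. Res. Lett. 44 (2016) 336--341.

\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, 1998.

\bibitem{Cadzow} J.~A. Cadzow, Signal enhancement---a composite property mapping algorithm, IEEE Trans. Acoust. Speech Signal Process. 36 (1988) 49--62.

\bibitem{CSZ} R. Chen, D. Sun, L. Zhang, On error bounds for rank-constrained affine matrix sets, arXiv:2510.01709 (2025).

\bibitem{DP} S.~T. Dinh, T.~S. Pham, {\L}ojasiewicz inequalities with explicit exponent for smallest singular value functions, J. Complexity 41 (2017) 58--71.

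\bibitem{ES} D. Eisenbud, F.-O. Schreyer, Relative Beilinson monad and direct image for families of coherent sheaves, Trans. Amer. Math. Soc. 360 (2008) 5367--5396.

\bibitem{FPST} M. Fazel, T.~K. Pong, D. Sun, P. Tseng, Hankel matrix rank minimization with applications to system identification and realization, SIAM J. Matrix Anal. Appl. 34 (2013) 946--977.

\bibitem{Fiedler} M. Fiedler, Hankel and Loewner matrices, Linear Algebra Appl. 58 (1984) 75--95.

\bibitem{GU} J. Gillard, K. Usevich, Hankel low-rank approximation and completion in time series analysis and forecasting: a brief review, arXiv:2206.05103 (2022).

\bibitem{Glover} K. Glover, All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds, Internat. J. Control 39 (1984) 1115--1193.

\bibitem{GKO} I. Gohberg, T. Kailath, V. Olshevsky, Fast Gaussian elimination with partial pivoting for matrices with displacement structure, Math. Comp. 64 (1995) 1557--1576.

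\bibitem{GT} S.~A. Goreinov, E.~E. Tyrtyshnikov, The maximal-volume concept in approximation by low-rank matrices, Contemp. Math. 280 (2001) 47--51.

\bibitem{EGA} A. Grothendieck, \'El\'ements de g\'eom\'etrie alg\'ebrique III, premi\`ere partie, Publ. Math. IH\'ES 11 (1961).

\bibitem{Hartshorne} R. Hartshorne, Algebraic Geometry, Springer, 1977.

\bibitem{HM} M. Hazewinkel, C.~F. Martin, A short elementary proof of Grothendieck's theorem on algebraic vectorbundles over the projective line, J. Pure Appl. Algebra 25 (1982) 207--211.

\bibitem{HJ} G. Heinig, P. Jankowski, Kernel structure of block Hankel and Toeplitz matrices and partial realization, Linear Algebra Appl. 175 (1992) 1--30.

\bibitem{KMS} M. Kapralov, C. Musco, K. Sheth, Sublinear time low-rank approximation of Hankel matrices, arXiv:2511.21418 (2025).

\bibitem{KPP} H. Knirsch, M. Petz, G. Plonka, Optimal rank-1 Hankel approximation of matrices: Frobenius norm, spectral norm, and Cadzow's algorithm, arXiv:2004.11099 (2020).

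\bibitem{MH} C. Martin, R. Hermann, Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants, SIAM J. Control Optim. 16 (1978) 743--755.

\bibitem{OO} S. Oymak, N. Ozay, Revisiting Ho--Kalman-based system identification: robustness and finite-sample analysis, IEEE Trans. Automat. Control 67 (2022) 1914--1928.

\bibitem{Rump} S.~M. Rump, Structured perturbations, Part I: normwise distances, SIAM J. Matrix Anal. Appl. 25 (2003) 1--30.

\bibitem{YLP} P. Yu, G. Li, T.~K. Pong, Kurdyka--{\L}ojasiewicz exponent via inf-projection, Found. Comput. Math. 22 (2022) 1171--1217.

\end{thebibliography}

\end{document}
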